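# The Line Traveling Salesman Problem with Collaboration and Individual Client Speeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Line Traveling Salesman Problem with collaboration, a server has to meet $n$ clients that can move toward it. Golak, Fliedner and Sörensen solved several versions in polynomial time, assuming that all clients have the same speed. We determine how far this assumption can be relaxed for clients that are slower than the server.

We study the three versions that have exactly one of deadlines, release times and processing times. With $k$ distinct speeds, each can be solved with $n^{2k+O(1)}$ arithmetic operations. When the speeds are part of the input, each is strongly NP-hard and W[1]-hard in $k$, and under the Exponential Time Hypothesis the exponent cannot be reduced to $o(k)$. For deadlines and for release times, this holds even if all speeds agree up to a factor $1+\delta$, for any fixed $\delta>0$. The hard instances use speeds that tend to zero as the instances grow.

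## 1 Introduction and problem statement

A robot that collects items along a warehouse aisle finishes sooner if the robots carrying the items drive toward it. Golak, Fliedner and Sörensen [3] modeled this as the *Line Traveling Salesman Problem with collaboration (CLTSP)*. Their dynamic programs use the fact that clients of equal speed can be served in the order in which they stand on the line. In a real fleet, speeds vary with model and load, and one client may overtake another. We ask whether efficient algorithms survive this change.

An instance $\mathcal I$ consists of a set $A$ of $n$ clients. Client $a$ has a starting position $s(a)$, a release time $r(a)\ge0$, a deadline $d(a)$, a processing time $\tau(a)\ge 0$ and its own speed $v(a)$. Throughout, the clients are *slow*, meaning that $0<v(a)<1$. We write $k$ for the number of distinct speeds, so the slow-client model of [3] is the case $k=1$.

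The server follows a *trajectory*, which is a function $X\colon\mathbb R_+\to\mathbb R$ with $X(0)=0$ and $|X(t)-X(t')|\le|t-t'|$. A solution consists of a trajectory and a *rendezvous* time $t(a)$ for each client such that
$$r(a)\le t(a)\le d(a),\qquad |X(t(a))-s(a)|\le v(a)\,(t(a)-r(a)).$$
From time $t(a)$ on, the server stands still for $\tau(a)$ time units and serves only $a$. The goal is to minimize the *makespan*, the time at which the server has served everyone and is back at the origin.

In the *basic version*, $r(a)=\tau(a)=0$ and $d(a)=\infty$ for all clients. We consider the three ways of adding a single feature to it:

- **(V1)** *Deadlines.* All release times and processing times are zero.
- **(V2)** *Release times.* There are no deadlines, and all processing times are zero.
- **(V3)** *Processing times.* There are no deadlines, and all release times are zero.

**Previous work:** For stationary clients, (V3) is trivial. Quadratic algorithms were given for (V1) by Tsitsiklis [9] and for (V2) by Psaraftis et al. [7]. Tsitsiklis also proved strong NP-hardness when release times and deadlines occur together.

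For a common client speed, (V1) can be solved in $O(n^2)$ time and (V3) in $O(n^3)$ time [3, Theorems 9 and 10]. Version (V2) is listed there as open.

Individual speeds have been studied for targets on prescribed trajectories. Helvig, Robins and Zelikovsky [5] and Rote [8] gave polynomial algorithms for intercepting targets that move on a line with different constant velocities. By Lemma 1 below, the basic version is a problem of this kind, so individual speeds alone do not cause hardness. Hassoun et al. [4] gave a polynomial algorithm for targets on a line with release times and a common speed.

**Our Contribution:** Our main result, Theorem 5, is that individual speeds make each of (V1), (V2) and (V3) strongly NP-hard and W[1]-hard in $k$. Under the Exponential Time Hypothesis (ETH), none of them can be solved in time $f(k)\,|\mathcal I|^{o(k)}$. The speeds are part of the input, and the reductions use speeds that are polynomially small. For (V1) and (V2) they can all be almost equal.

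We also extend the dynamic programs of [3] to $k$ speeds. Under ETH, the best possible exponent is therefore linear in $k$ for all three versions. The case $k=1$ settles the open entry for (V2).

| Slow clients | Common speed | $k$ speeds | Arbitrary speeds |
|---|---|---|---|
| Basic version | $O(n)$ [3] | polynomial [5] | polynomial [5] |
| (V1) | $O(n^2)$ [3] | $O(k^2n^{2k})$, Thm. 3 | strongly NP-hard, Thm. 5 |
| (V2) | $O(n^2)$, Thm. 3 | $O(k^2n^{2k})$, Thm. 3 | strongly NP-hard, Thm. 5 |
| (V3) | $O(n^3)$ [3] | $O(k^2n^{2k+1})$, Thm. 4 | strongly NP-hard, Thm. 5 |

*Table 1: Complexity of the CLTSP by number of client speeds.*

As in the reductions of Tsitsiklis [9], we force the server to oscillate and encode choices in the lengths of its swings. The new ingredient is that clients of different speeds turn each side of the line into a stack, with one cell per speed. Simulating a tape by two stacks and storing a number together with its complement are standard devices.

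Section 2 contains two structural lemmas, Section 3 the algorithms, and Section 4 the lower bounds.

**Basic Notations.** The sets $\mathbb R_+$ and $\mathbb Z_+$ include zero. The bracket $[\,\cdot\,]$ is $1$ if the enclosed statement holds and $0$ otherwise. Finite input data are rational, and a unary encoding writes both numerators and denominators in unary. Upper bounds count arithmetic operations on numbers of polynomial length.

## 2 Structural properties of the problem with individual speeds

The *side* of client $a$ is $\sigma(a)=1$ if $s(a)>0$, and $\sigma(a)=-1$ otherwise. Put $u(a)=|s(a)|+v(a)r(a)$. Every rendezvous with $a$, at time $t$ and position $x$, satisfies
$$\sigma(a)\,x+v(a)\,t\ge u(a).\tag{1}$$
The points with $t\ge r(a)$ at which equality holds form the *ray* of $a$. The client can reach every point of its ray. Since $v(a)<1$, the server can travel along the ray, so an earlier point of a ray dominates a later one. This dominance argument is also used in [3, 5].

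A *group* consists of all clients with a given side and speed. There are at most $2k$ groups.

**Lemma 1.** *Consider a solution with trajectory $X$ and makespan $C$. The rendezvous can be rearranged as follows without changing $X$.*

*(a) In (V1), all clients are served on their rays, and each group is served in non-decreasing order of $u$.*

*(b) In (V2), the clients with $u(a)\le v(a)C$ are served at the origin at time $C$. The others are served on their rays, within each group in non-increasing order of $u$.*

*Proof.* For (a), serve $a$ at the first time at which $X$ satisfies (1). This is no later than the original rendezvous. The left side of (1) is zero at time $0$, so equality holds by continuity.

For (b), a client with $u(a)\le v(a)C$ can reach the origin by time $C$. Serve any other client at the last time $t\le C$ at which $X$ satisfies (1). This is no earlier than the original rendezvous, and equality holds because (1) fails at time $C$.

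The claimed orders follow because the left side of (1) is the same for all clients of a group. ∎

**Lemma 2.** *Consider a solution of (V3). Suppose that at some time the server is not busy and an unserved client $a$ can be at its position. Then serving $a$ immediately does not increase the makespan.*

*Proof.* Insert the service of $a$, postpone everything up to its former service by $\tau(a)$, and delete the former service. The postponed rendezvous remain feasible because clients can wait. ∎

## 3 Algorithms for a bounded number of speeds

We begin with (V1) and (V2). Sort each group as in Lemma 1. A *state* records how many clients of each group have been served and which group was served last. Its *label* is the earliest time found for that last rendezvous. The label determines the position of the server, because the rendezvous lies on a ray. The empty state has time and position $0$.

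From a state with time $t$ and position $x$, try the next client $a$ of each group. Compute the least $t'\ge\max\{t,r(a)\}$ with
$$|\sigma(a)(u(a)-v(a)t')-x|\le t'-t.$$
If $t'\le d(a)$, offer $t'$ as a label to the successor state.

For (V1), return the least value of $t+|x|$ over the labeled states in which all clients are served, or report infeasibility if there is none. For (V2), return the least value of
$$\max\bigl(\{t+|x|\}\cup\{u(a)/v(a): a\text{ unserved}\}\bigr)$$
over all labeled states. We call this Algorithm 1.

**Theorem 3.** *For slow clients with $k$ distinct speeds, Algorithm 1 solves (V1) and (V2) with $O(k^2n^{2k})$ operations.*

*Proof.* *Time complexity.* As $k\le n$, there are $O(k(n+1)^{2k})=O(kn^{2k})$ states. Each takes $O(k)$ operations. A label arises by composing at most $n$ affine maps determined by the input, so it has polynomial length.

*Correctness.* Every returned value belongs to a solution. Conversely, an optimal solution in the form of Lemma 1 passes through a sequence of states. By induction and dominance along rays, each of these states receives a label no later than the time in that solution. Finally, $t+|x|$ is non-decreasing along a ray. ∎

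For (V3), sort each group by non-decreasing $u$. A *configuration* $(A',a,t)$ describes the following situation. The served set $A'$ consists of a prefix of each group, and $a$ is the first unserved client of its group. At time $t$ the server is at a point $x$ on the ray of $a$, and $\sigma(a')x+v(a')t\le u(a')$ for every unserved client $a'$.

From a configuration, or from the start, the server stays where it is and serves clients for as long as an unserved one can be present. Within each group, the clients can arrive at this position in sorted order. If no client remains, the server returns to the origin. Otherwise, for each side $\sigma$ that has unserved clients, we let the server move at unit speed in direction $\sigma$ until it first meets the ray of an unserved client. This gives at most two successor configurations. Algorithm 2 explores them in order of $|A'|$, keeps the earliest time for each pair $(A',a)$, and returns the best makespan found.

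**Theorem 4.** *For slow clients with $k$ distinct speeds, Algorithm 2 solves (V3) with $O(k^2n^{2k+1})$ operations.*

*Proof.* *Time complexity.* There are $O(kn^{2k})$ pairs $(A',a)$, and each takes $O(kn)$ operations. The numbers have polynomial length as before.

*Correctness.* Suppose that the start or a configuration can be completed with makespan $C$. By Lemma 2, we may assume that the completion begins with the services that the algorithm performs on the spot. If clients remain, the completion next meets the ray of some unserved client $a'$, and by (1) it serves nobody before that. Moving at unit speed in direction $\sigma(a')$ reaches this ray no later. By dominance, we may assume that the completion makes this move, so it passes through a successor configuration. Replacing that configuration by an earlier one with the same pair loses nothing, again by dominance. Induction on the number of steps completes the proof. ∎

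## 4 Complexity lower bounds

**Theorem 5.** *For slow clients whose individual speeds are part of the input, the decision version of each of (V1), (V2) and (V3) has the following properties, even under unary encoding.*

1. *It is NP-hard, and it is W[1]-hard with respect to the number $k$ of distinct speeds.*
2. *Unless ETH fails, it cannot be solved in time $f(k)\,|\mathcal I|^{o(k)}$ for any computable $f$.*

*For (V1), both statements already hold for deciding feasibility. For (V1), (V2) and every fixed $\delta>0$, they hold even if all speeds are at most $\delta$ and any two speeds differ by a factor of at most $1+\delta$.*

We reduce from Clique, which asks whether a graph $G$ has $\kappa$ pairwise adjacent vertices. This problem is NP-hard [6] and W[1]-hard in $\kappa$ [2]. Under ETH, it has no $f(\kappa)|G|^{o(\kappa)}$-time algorithm for any computable $f$ [1].

Let the vertices be $0,\dots,K$, and assume $2\le\kappa\le K+1$. A *conflict* is a tuple $(p,q,\alpha,\beta)$ in which $1\le p<q\le\kappa$ and the vertices $\alpha,\beta$ are equal or non-adjacent. A vector $\xi\in\{0,\dots,K\}^\kappa$ *realizes* this conflict if $\xi_p=\alpha$ and $\xi_q=\beta$. Thus $\xi$ describes a clique exactly if it realizes no conflict. We represent $\xi$ by $2\kappa$ *tokens* $p^+,p^-$ with values
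$$\operatorname{val}(p^+)=\xi_p,\qquad \operatorname{val}(p^-)=K-\xi_p .$$

In this section, a construction is called *polynomial* if it runs in polynomial time with all numbers in its input and output written in unary.

### 4.1 Swings and registers

A *scheme* consists of $N$ *rounds*, integers $b_1,\dots,b_N$ and a *budget* $Z\in\mathbb Z_+$. Round $j$ takes place on side $\sigma_j=(-1)^{j-1}$. An *overshoot vector* is a vector $z\in\mathbb Z_+^N$ whose partial sums $S_j=z_1+\dots+z_j$ satisfy $S_N\le Z$. A *line* $(\sigma,m,\theta)$ has a side $\sigma$, an integer *slope* $m$ and an integer threshold $\theta$. It is *reached in round $l$* if
$$\sigma_l=\sigma\quad\text{and}\quad b_l+z_l+ml\ge\theta.$$
The intended picture involves a large number $H$. In round $l$ the server swings out to distance $H+b_l+z_l$, and the line is a client that has approached to distance $H+\theta-ml$.

We specify schemes by giving each round $j\ge3$ a *level* $\lambda_j\in\{1,\dots,2\kappa+3\}$ and an *offset* $o_j\in\{0,\dots,Z+1\}$. Level $i$ corresponds to the slope $m_i=i(Z+1)$. With maxima taken over the rounds $l\le j$ on side $\sigma_j$, define
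$$B_i(j)=\max_l\,(b_l+m_il),\qquad \rho_i(j)=\max_l\,(b_l+z_l+m_il)-B_i(j).$$
We call $\rho_i(j)\in\{0,\dots,Z\}$ the content of *register $i$* of side $\sigma_j$ after round $j$. The numbers $b_j$ do not depend on $z$ and are given by
$$b_1=b_2=0,\qquad b_j=B_{\lambda_j}(j-2)+o_j-m_{\lambda_j}j .$$

**Lemma 6.** *A round $j\ge3$ with level $\lambda$ and offset $o$ acts on its side as follows.*

*(a) For $i<\lambda$, both $B_i$ and $\rho_i$ are unchanged.*

*(b) $B_\lambda$ increases by $o$, and $\rho_\lambda$ becomes $\max\{\rho_\lambda-o,\,z_j\}$.*

*(c) For $i>\lambda$, the register $\rho_i$ becomes $z_j$.*

*Moreover, $|b_j|\le m_{2\kappa+3}\,j$.*

*Proof.* Let $l$ range over the earlier rounds on the same side, and put
$$\varphi(i)=b_j+m_ij-B_i(j-2)=\min_l\,\bigl(b_j-b_l+m_i(j-l)\bigr).$$
We have $\varphi(\lambda)=o$, which gives (b). Since $j-l\ge2$, we have $\varphi(i+1)\ge\varphi(i)+2(Z+1)$. Hence $\varphi(i)<-Z$ for $i<\lambda$ and $\varphi(i)>Z$ for $i>\lambda$. This gives (a) and (c), because overshoots and registers lie between $0$ and $Z$.

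Finally, $b_j=o+\max_l(b_l-m_\lambda(j-l))$ lies between $b_{j-2}-2m_\lambda$ and $\max_l b_l$. The bound follows by induction. ∎

In both reductions, each side holds a stack of tokens, and the token at height $i$ uses register $i$. A round with level $2\kappa+3$ and offset $0$ is *idle*, as it changes no other register. Whenever the next round would be on the wrong side, we insert an idle round.

### 4.2 Deadlines and release times

A *request* consists of a round $j$, a line on side $\sigma_j$ and a bound $e\in\{0,\dots,Z\}$. It is *satisfied* if the line is reached before round $j$, or if it is reached in round $j$ and $S_{j-1}\le e$. The bound $e$ plays the role of a deadline, since earlier overshoots delay the server.

**Lemma 7.** *There is a polynomial construction of a scheme with requests, using at most $2\kappa+3$ slopes, all positive, such that some overshoot vector satisfies all requests if and only if $G$ has a clique of size $\kappa$.*

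*Proof.* For a round $j$ with level $\lambda$ and offset $o$, let $\langle\theta,e\rangle$ denote the request with line $(\sigma_j,m_\lambda,B_\lambda(j-2)+\theta)$ and bound $e$. It is satisfied exactly if
$$\rho_\lambda(j-2)\ge\theta\qquad\text{or}\qquad\bigl(o+z_j\ge\theta\ \text{ and }\ S_{j-1}\le e\bigr).\tag{2}$$

*Routines.* The budget will satisfy $Z\ge5K+4$. The stated effects of the following routines come from Lemma 6 and (2).

- **Write$(i)$** is one round with level $i$ and offset $Z+1$. It sets registers $i$, $i+1$ and $i+2$ to its overshoot.
- **Limit$(e)$** is one round with level $2\kappa+3$, offset $Z+1$ and request $\langle Z+1,e\rangle$. It requires the total overshoot so far to be at most $e$.
- **Compare$(i,E)$** is one round with level $i$, offset $Z+1$ and requests $\langle5w+5,\,E+5w+4\rangle$ for $w=0,\dots,K$. For each $w$, it requires that register $i$ be at least $5w+5$ or that the total overshoot so far be at most $E+5w+4$.
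- **Charge$(i,\theta)$**, for $1\le\theta\le K+1$, is one round with level $i+1$, offset $5\theta-1$ and request $\langle5\theta,Z\rangle$. It requires a positive overshoot exactly if register $i+1$ is below $5\theta$.
- **Fill$(i)$** consists of $K$ rounds on one side, all with level $i+2$. The first has offset $0$ and the others have offset $5$. A round with offset $o$ carries the request $\langle o+5,Z\rangle$, which requires register $i+2$ to be at least $5$ after the round.

Fill ensures that writing a small number saves no time. Suppose register $i+2$ contains $y$ when Fill$(i)$ starts, and its requests are satisfied. Before each of its rounds, the register is at least the offset $o$, so the round changes it by at most $z_j-o$. The final content is at least $5$. Therefore $y$ and the overshoots of Fill sum to at least $5K$. If $y=5w$ with $w\in\{0,\dots,K\}$, the sum $5K$ is attained by overshooting $0$ in the first $w$ rounds and $5$ in the others.

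*Construction.* We maintain a counter $E$, initially $0$, and combine the routines into blocks.

- **Create$(p)$** puts $p^+$ on the right stack and $p^-$ on the left stack, both at height $p$. It performs Write$(p)$ on both sides, then Limit$(E+5K)$, then Fill$(p)$ on both sides. Afterwards $E$ increases by $10K$.
- **Move** takes the top token of one stack, at height $i$, to the top of the other, at height $i'$. It performs Write$(i')$ on the new side, Compare$(i,E)$ on the old side, and Fill$(i')$ on the new side. Afterwards $E$ increases by $5K$.
- **Probe$(\eta,\theta)$** moves tokens off the stack containing the token $\eta$ until $\eta$ itself has been moved, say to height $i'$. It then performs Charge$(i',\theta)$ on the new side. For $\theta=0$ it does nothing.

After two initial rounds, the scheme performs Create$(1),\dots,$ Create$(\kappa)$. It then runs the following *test* for every conflict $(p,q,\alpha,\beta)$:

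1. Probe $(p^+,\alpha+1)$, $(p^-,K-\alpha+1)$, $(q^+,\beta+1)$ and $(q^-,K-\beta+1)$.
2. Perform Limit$(E+3)$.
3. Probe $(p^+,\alpha)$, $(p^-,K-\alpha)$, $(q^+,\beta)$ and $(q^-,K-\beta)$.
4. Increase $E$ by $4$.

Let $Z$ be the final value of $E$ plus $4$. Both $N$ and $Z$ are $O(\kappa^3K^3)$, so the construction is polynomial by Lemma 6.

Given $\xi$, let $P$ count the completed probes $(\eta,\theta)$ of the current test with $\operatorname{val}(\eta)<\theta$. Outside tests, put $P=0$. After step 1,
$$P=2+[\xi_p=\alpha]+[\xi_q=\beta].$$
Step 3 adds $[\xi_p\ne\alpha]+[\xi_q\ne\beta]$, which brings $P$ to $4$. Thus $0\le P\le4$ throughout, and step 4 leaves $E+P$ unchanged. Moreover, $P\le3$ at step 2 exactly if $\xi$ does not realize the conflict. Below, $S$ denotes the total overshoot so far.

*From a clique to an overshoot vector.* Let $\xi$ realize no conflict. Overshoot $5\operatorname{val}(\eta)$ whenever a token $\eta$ is written, and complete this amount to $5K$ in the corresponding Fill. Overshoot $[\operatorname{val}(\eta)<\theta]$ in the Charge of Probe$(\eta,\theta)$, and $0$ elsewhere. Between blocks, the register of each token $\eta$ then contains $5\operatorname{val}(\eta)$, and $S=E+P$. All Limit, Fill and Charge requests are satisfied, and the budget is respected.

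In a Compare for $\eta$, the requests with $w<\operatorname{val}(\eta)$ are satisfied by the register. The others are satisfied because $S=E+P+5\operatorname{val}(\eta)\le E+5w+4$.

*From an overshoot vector to a clique.* Let $z$ satisfy all requests. We define $\xi$ during the Create blocks and show that, between blocks,
$$S\ge E+P,\quad\text{and the register of each token }\eta\text{ is at most }5\operatorname{val}(\eta)+4 .$$
By Lemma 6(a), no block changes the register of a token that stays in place.

In Create$(p)$, let $y^+$ and $y^-$ be the overshoots of the two Writes. Since $S\ge E$ beforehand, Limit gives $y^++y^-\le5K$. Setting $\xi_p=\lfloor y^+/5\rfloor$ establishes both register bounds. The two Fills ensure that the block increases $S$ by at least $10K$.

In a Move of $\eta$, consider the Compare request with $w=\operatorname{val}(\eta)$. The old register is too small to satisfy it, so $S\le E+5w+4$ at that moment. Since $S\ge E$ before the Write, the new register is at most $5w+4$. Fill ensures that the block increases $S$ by at least $5K$.

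At the Charge of Probe$(\eta,\theta)$, register $i'+1$ still contains the overshoot with which $\eta$ was just written. If $\operatorname{val}(\eta)<\theta$, this is below $5\theta$, so $S$ increases by at least $1$.

This proves the invariant. Step 2 of each test now gives $P\le3$, so $\xi$ realizes no conflict. ∎

We next turn requests into clients. The main task is to show that every feasible trajectory stays close to the intended oscillation.

**Lemma 8.** *Fix $\delta\in(0,1)$. From a scheme with requests that use $k$ slopes, all positive, a polynomial construction yields an instance of (V1), an instance of (V2) and a number $C$ such that the following are equivalent.*

- *Some overshoot vector satisfies all requests.*
- *The instance of (V1) is feasible.*
- *The instance of (V2) has a solution with makespan at most $C$.*

*Each instance has at most $k+1$ speeds. They are at most $\delta$ and differ by a factor of at most $1+\delta$.*

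*Proof.* *Preparation.* Append a round $N+1$ with $b_{N+1}=z_{N+1}=0$. Let $\gamma$ be the maximum of all slopes and of $2\max_j|b_j|+2Z+2$. For each round $j\le N+1$, add a *guard*, which is the request with line $(\sigma_j,\gamma,b_j+\gamma j)$ and bound $Z$. Every overshoot vector satisfies the guards, and
$$b_j+\gamma j\ge b_l+\gamma l+2Z+2\qquad(l<j).\tag{3}$$

Now add an integer $\mu$ to every slope, including $\gamma$, and replace each $b_l$ by $b_l-\mu l$. This changes neither (3) nor which lines are reached. For (V1) take $\mu=\lceil\gamma/\delta\rceil$, and for (V2) take $\mu=-\lceil\gamma/\delta\rceil-\gamma$. The new slopes are all positive in the first case and all negative in the second. Their absolute values differ by a factor of at most $1+\delta$. From here on, all symbols refer to the new data.

*Targets.* Let $Q$ be the least integer that is at least $N+1$, $Z+1$, $1/\delta$ and all values $|b_j|$, $|\theta|$ and $(N+1)|m|$. Put
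$$\varepsilon=\frac1{8Q},\qquad H=50Q^4,\qquad h_j=H+b_j,\qquad T_j=2(h_1+\dots+h_{j-1})+h_j .$$
Without overshoots, the server would make its $j$-th turn at time $T_j$. For a request with round $j$, line $(\sigma,m,\theta)$ and bound $e$, let $\Delta=\theta-mj-b_j$. Define a *target* by
$$c=\frac m{2H},\qquad \Theta=H+\theta-\frac m2-\varepsilon,\qquad d=T_j+2e+\Delta .$$
A trajectory *hits* the target at time $t$ if $t\le d$ and $\sigma X(t)+ct\ge\Theta$. Note that $|c|\le\min\{\delta,1/2\}$, $|\Delta|\le3Q$, $|d-T_j|\le5Q$ and $\Theta\ge H-2Q$.

We have $|T_l-(2l-1)H|\le2Q^2$ for $1\le l\le N+1$. Whenever $|t-T_l|\le10Q$, it follows that
$$\left|ct-m\left(l-\tfrac12\right)\right|\le\frac{Q(10Q+2Q^2)}{2H}\le\varepsilon.\tag{4}$$
For such a time $t\le d$, we obtain
$$\sigma X(t)\ge H+\theta-ml\ \Longrightarrow\ \text{hit at }t\ \Longrightarrow\ \sigma X(t)\ge H+\theta-ml-2\varepsilon.\tag{5}$$
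We show that all requests can be satisfied if and only if some trajectory hits all targets.

*From an overshoot vector to a trajectory.* Let the server move at unit speed and turn at the points $\sigma_l(h_l+z_l)$. Its $l$-th turn occurs within $2Z$ of $T_l$. If the line of a request of round $j$ is reached in a round $l<j$, then by (5) the target is hit at the $l$-th turn, well before $d$. Otherwise $z_j\ge\Delta$ and $S_{j-1}\le e$. The server then passes $\sigma_j(h_j+\Delta)$ at time $T_j+2S_{j-1}+\Delta\le d$, which is a hit by (5).

*The guards force the oscillation.* Let $X$ hit all targets. Put $t_{-1}=t_0=T_0=h_0=0$ and $\sigma_0=-1$. We construct times $t_0<t_1<\dots<t_{N+1}$ with
$$\sigma_jX(t_j)\ge h_j-2\varepsilon,\qquad T_j-4j\varepsilon\le t_j\le T_j+2Z.\tag{6}$$
Suppose that $t_0,\dots,t_J$ have been found. Let $0\le l<J$ and $t\in[t_{l-1},t_{l+1}]$. Compare $X(t)$ with $X(t_{l+1})$ if $t\ge T_l$, and with $X(t_{l-1})$ otherwise. The speed limit, (6) and the identity $T_{l+1}-T_l=h_l+h_{l+1}$ give
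$$\sigma_lX(t)\le h_l+2Z+1-|t-T_l|.\tag{7}$$

Suppose that a target on side $\sigma_{J+1}$ is hit at a time $t\le t_J$. Then $t>0$, and $t\in[t_{l-1},t_{l+1}]$ for some $l<J$ with $\sigma_l=\sigma_{J+1}$. By (7) and $|c|\le1/2$,
$$\Theta\le h_l+cT_l+2Z+1-\tfrac12|t-T_l| .$$
This excludes $l=0$. Applying (4) at time $T_l$, we obtain
$$\tfrac12|t-T_l|<b_l+ml-\theta+2Z+2\le5Q.\tag{8}$$

Now let $j=J+1\le N+1$. For the guard of round $j$, the middle term of (8) is non-positive by (3). This guard is therefore not hit by time $t_J$, and so it is hit at some time $t_j\in(t_J,T_j+2Z]$. The speed limit and (6) for $J$ give
$$\sigma_jX(t_j)\le h_j+(t_j-T_j)+(4j-2)\varepsilon.\tag{9}$$
The hit and (4) at time $T_j$ give $\sigma_jX(t_j)+c(t_j-T_j)\ge h_j-2\varepsilon$. Together these yield $(1+c)(t_j-T_j)\ge-4j\varepsilon\ge-1/2$, so $t_j\ge T_j-1$. Hence (5) applies at $t_j$ and proves the first part of (6). The second part then follows from (9).

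*From the trajectory to an overshoot vector.* For $1\le l\le N$, let $t^*_l$ maximize $\sigma_lX$ on $[t_{l-1},t_{l+1}]$, and put
$$z_l=\lfloor\sigma_lX(t_l^*)-h_l+2\varepsilon\rfloor .$$
By (6), $z_l\ge0$. By (7), $|t_l^*-T_l|\le2Q$, so the times $t_l^*$ increase. Put $t^*_0=0$. Adding up the distances traveled between these times gives, for every $t\ge t^*_{j-1}$,
$$t\ \ge\ 2\sum_{l<j}\sigma_lX(t^*_l)+\sigma_jX(t)\ \ge\ T_j+2S_{j-1}-4(j-1)\varepsilon+\sigma_jX(t)-h_j.\tag{10}$$
With $j=N+1$ and $t=t_{N+1}$, this gives $2S_N\le2Z+1/2$. Hence $S_N\le Z$.

Consider a request of a round $j\le N$. Its target is hit at a time $t\le d<t_{j+1}$. By (8) with $J=j+1$, there is a round $l\le j$ on the same side with $t\in[t_{l-1},t_{l+1}]$ and $|t-T_l|\le10Q$. By (5) and integrality, $z_l\ge\theta-ml-b_l$, so the line is reached in round $l$. If $l=j$, then $t\ge t^*_{j-1}$, and (5) and (10) give
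$$T_j+2e+\Delta\ \ge\ t\ \ge\ T_j+2S_{j-1}+\Delta-4j\varepsilon .$$
Thus $S_{j-1}\le e$. The request is satisfied in either case.

*Clients for (V1).* Here $c>0$. Represent each target by a client with position $\sigma\Theta$, speed $c$ and deadline $d$. By (1), a rendezvous is a hit. Conversely, the first hit of a target holds with equality and therefore lies on the ray of the client.

*Clients for (V2).* Here $c<0$, and we reverse time. Let $C$ be twice the largest value of $d$. Represent each target by a client with speed $v=-c$, release time $C-d$ and position $\sigma(\Theta+vd)$. At time $C-t$, where $0\le t\le d$, this client can be at exactly the positions $x$ with
$$\Theta+vt\le\sigma x\le\Theta+v(2d-t).$$
If a solution with makespan at most $C$ has trajectory $\bar X$, resting at the origin at the end, then $X(t)=\bar X(C-t)$ hits all targets. Conversely, let $X$ hit all targets. All hits occur by time $C/2$, so we may assume $X(C)=0$. The first hit of each target holds with equality, so the reversed trajectory meets every client and ends at the origin at time $C$. ∎

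### 4.3 Processing times

In (V3) there are no deadlines to enforce constraints. Instead, the server must collect enough work to stay busy until certain distant clients arrive.

An *item* is a line with positive slope together with a positive integer weight. For a scheme with items, let $W_j(z)$ be the total weight of the items reached in at least one of the rounds $1,\dots,j$. Put $W_0=0$ and $W_{N+1}=W_N$. Each round $j$ also has a *demand* $e_j\in\mathbb Z_+$. We say that $z$ *meets the demands early* if $W_{j-1}(z)\ge e_j$ for all $j$. It *meets them late* if it satisfies the weaker condition $W_{j+1}(z)\ge e_j$ for all $j$.

**Lemma 9.** *There is a polynomial construction of a scheme with demands and with items of at most $2\kappa$ slopes that has the following properties. If $G$ has a clique of size $\kappa$, some overshoot vector meets the demands early. If some overshoot vector meets them late, $G$ has such a clique.*

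*Proof.* *Construction.* To *push* or *pop* a token at height $i$, we use one round with level $i$ and offset $Z+1$. A *check* consists of two consecutive idle rounds and has an integer *quota*.

After two initial rounds, do the following for $p=1,\dots,\kappa$: push $p^+$ and $p^-$ on the right stack and perform a check with quota $pK$. Then run one *pass* for each conflict. A pass transfers all $2\kappa$ tokens to the other stack, one at a time. Each transfer consists of a pop, a push and a check with quota $\kappa K$. Let $Z$ be the sum of all quotas.

Each push creates a *copy* of a token, which is *live* until it is popped. Suppose a copy is pushed in round $j$ at height $i$ and is live during $\nu$ checks. Then $\nu\ge1$ and $\nu K\le Z$. Give this copy the $K$ items
$$(\sigma_j,\ m_i,\ B_i(j)+\nu w),\qquad w=1,\dots,K,$$
each of weight $9$. In the pass for the conflict $(p,q,\alpha,\beta)$, the new copies of $p^+,p^-,q^+,q^-$ each receive a *bonus*. It adds $1$ to the weight of the item with $w=\alpha+1$, $K-\alpha+1$, $\beta+1$, $K-\beta+1$, respectively, if that item exists.

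The demand of the first round of a check is nine times the quota plus the weight of all items of copies popped so far. For the last check of a pass, it is larger by $1$. All other demands are $0$. The construction is polynomial by Lemma 6.

*Analysis.* Define the *value* of the copy above as $\min\{K,\lfloor z_j/\nu\rfloor\}$. By Lemma 6, none of its items is reached before the push. While the copy is live, exactly the items with $w$ at most its value have been reached. The pop raises $B_i$ by $Z+1$ and reaches the rest.

Idle rounds therefore reach no new items, and meeting the demands early is the same as meeting them late. The demand of a check says that
$$9\cdot(\text{sum of live values})+(\text{reached bonuses of live copies})\ \ge\ 9\cdot\text{quota},\tag{11}$$
with strict inequality at the end of a pass. The live copies have at most $8$ bonuses.

Let $\xi$ realize no conflict. Overshoot $\nu\operatorname{val}(\eta)$ when pushing a copy of $\eta$, and $0$ elsewhere. The live values then sum to the quota at every check, and the overshoots sum to $Z$. At the end of the pass for $(p,q,\alpha,\beta)$, the bonus term in (11) is
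$$[\xi_p\ne\alpha]+[\xi_q\ne\beta],\tag{12}$$
which is positive. All demands are met.

Conversely, let $z$ meet the demands. By (11), the sum of the live values is at least the quota at every check. Summing over all checks gives
$$Z\le\sum_{\text{copies}}\nu\cdot\text{value}\le S_N\le Z .$$
So at every check the sum equals the quota. The first $\kappa$ checks show that the initial copies of $p^+$ and $p^-$ have values $\xi_p$ and $K-\xi_p$ for some vector $\xi$. Comparing consecutive checks shows that every later copy has the value of the copy it replaces. Hence (12) is positive for every conflict, and $\xi$ describes a clique. ∎

**Lemma 10.** *From a scheme with demands and with items of $k$ slopes, a polynomial construction yields an instance of (V3) with at most $k+2$ speeds and a number $C$ that have the following properties. If some overshoot vector meets the demands early, there is a solution with makespan at most $C$. If there is such a solution, some overshoot vector meets the demands late.*

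*Proof.* *Construction.* Let $Q$ be the maximum of $N+1$, $Z+1$, the total weight, and all values $|b_j|$, $|\theta|$ and $mN$. Put
$$\varepsilon=\frac1Q,\quad H=4Q,\quad h_j=H+b_j,\quad F=2\sum_{j=1}^Nh_j+2Z,\quad Y=F+4FQ,\quad \Pi=2FYQ .$$
An item $(\sigma,m,\theta)$ of weight $\omega$ becomes a client with position $\sigma(H+\theta)$, speed $m/(2\Pi)$ and processing time $4F\omega$.

We add $2N+1$ *long* clients. Each has a *station*. It starts beyond its station, as seen from the origin, at the distance that gives the earliest arrival time in the table below. The final client starts on the right.

| Client | Station | Earliest arrival | Speed | Processing time |
|---|---|---|---|---|
| guard $j$, for $1\le j\le N$ | $\sigma_jh_j$ | $(2j-2)\Pi$ | $2F/\Pi$ | $\Pi$ |
| gate $j$, for $1\le j\le N$ | $\sigma_jh_j$ | $(2j-1)\Pi+4Fe_j$ | $1/2$ | $\Pi$ |
| final client | $0$ | $2N\Pi$ | $1/2$ | $10Q\Pi$ |

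Let $C$ be $F$ plus the sum of all processing times.

*From an overshoot vector to a solution.* In round $j$, the server goes to $\sigma_jh_j$ and serves guard $j$ and then gate $j$. It does not have to wait, since it has already spent $(2j-2)\Pi+4FW_{j-1}(z)$ time units on service when it arrives. It continues to $\sigma_j(h_j+z_j)$ and returns to the origin. On the way back, it serves each item first reached in round $j$ at the position $\sigma_j(H+\theta-mj)$. This position lies on its path, and the item can be there from time $2j\Pi$ on.

After round $N$, the server serves the final client. By the end of that service, all remaining items can be at the origin. The server never waits and travels $2\sum_j(h_j+z_j)\le F$, so the makespan is at most $C$.

*From a solution to an overshoot vector.* In a solution with makespan at most $C$, the server spends at most $F$ time units moving or waiting. In particular, $|X(t)|\le F/2$ throughout.

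We claim that the long clients are served in the order guard $1$, gate $1$, …, guard $N$, gate $N$, final client. Suppose that exactly the first $i\le 2N$ of them have been served. Until the next long service starts, the time is at most $i\Pi+Y$. Every long client after the $(i+1)$-st then still needs at least $\Pi-Y\ge\Pi/2$ time units to reach its station. Its speed is at least $2F/\Pi$, so it is at distance at least $F$ from the origin and cannot be served. This proves the claim.

Guard $j$ is thus met at a time $t_j\le(2j-2)\Pi+Y$, and
$$\sigma_jX(t_j)\ge h_j-2FY/\Pi=h_j-\varepsilon .$$
For $1\le j<N$, choose $\zeta_j\in(t_j,t_{j+1})$ with $X(\zeta_j)=0$. Let $\zeta_0=0$, and let $\zeta_N$ be the makespan. On $[\zeta_{l-1},\zeta_l]$, write $h_l+y_l$ for the maximum of $\sigma_lX$ and $y'_l$ for the maximum of $-\sigma_lX$. Then $y_l\ge-\varepsilon$ and $y_l'\ge0$. The server travels at least $2(h_l+y_l+y'_l)$ during this interval, so
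$$\sum_l(y_l+y_l')\le Z .$$
Since $N\varepsilon<1$, it follows that $y_l'<Q$ and that $z_l=\lfloor y_l+\varepsilon\rfloor$ defines an overshoot vector.

Consider an item $(\sigma,m,\theta)$ that is served at a time $t$ before gate $j$. Then $t\in[\zeta_{l-1},\zeta_l]$ for some $l\le\min\{j+1,N\}$. At most $2l$ long clients have been served by then, so $t\le2l\Pi+Y$. By (1),
$$\sigma X(t)\ge H+\theta-ml-\frac{mY}{2\Pi}\ge H+\theta-ml-\varepsilon>Q .$$
As $y_l'<Q$, we have $\sigma=\sigma_l$. Integrality then gives $z_l\ge\theta-ml-b_l$, so the item is reached in round $l$.

The items served before gate $j$ therefore weigh at most $W_{j+1}(z)$. If this were at most $e_j-1$, the service of gate $j$ would start by time $(2j-1)\Pi+4Fe_j-3F$. Until then the gate is at distance at least $3F/2$ from the origin, a contradiction. Hence $z$ meets the demands late. ∎

*Proof of Theorem 5.* We may assume $\delta<1$. Lemmas 7 and 8 reduce Clique to feasibility in (V1) and to the decision version of (V2). These instances have at most $2\kappa+4$ speeds, which satisfy the restrictions involving $\delta$. Lemmas 9 and 10 reduce Clique to the decision version of (V3) with at most $2\kappa+2$ speeds. In all cases, the running time and the unary length of the output are bounded by a polynomial in $|G|$ whose degree does not depend on $\kappa$. The three hardness statements for Clique therefore carry over. ∎

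## 5 Conclusion

For slow clients, the polynomial algorithms of [3] for deadlines and for processing times extend to every fixed number of speeds, and release times can be handled in the same way. Under ETH, the exponent must grow linearly with the number of speeds in all three cases. For deadlines and for release times, it does not help that the speeds are almost equal. Since feasibility is already hard with deadlines, the corresponding repairman problem with individual speeds is strongly NP-hard as well.

Two questions remain open. Our reductions use speeds that tend to zero, and we do not know whether strong NP-hardness persists when all speeds are bounded below by a positive constant. We also do not know the best constant in the exponent, which may be smaller than the factor $2$ in our algorithms.
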